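\documentclass{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{enumerate}
\usepackage[parfill]{parskip}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator\tr{tr}
\DeclareMathOperator\Ent{Ent}
\newcommand{\id}{\mathrm{id}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\sS}{\mathscr{S}}
\newcommand{\sR}{\mathscr{R}}
\newcommand{\sB}{\mathscr{B}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{Two-sided entropy estimates for Lindblad evolutions\\ from local correlations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Artymowicz's Hamiltonian learning algorithm rests on a lower bound, computed from local correlations, for the rate of change of entropy under a Lindblad evolution. For a general state this bound was shown to be exact only under full tomography. We prove a matching upper bound along the evolution. For every finite-range Lindblad dynamics on a lattice started from an area-law state, correlations of range $\ell$ give $dS/dt$ with an absolute error per site, integrated over $[0,T]$, of $O((1+T)/\ell)$, uniformly in the system size. No Gibbs form, detailed balance or mixing condition is assumed, and the order $T/\ell$ is optimal. For on-site noise on an arbitrary graph we find the exact worst-case growth rate of the error, and show that no lower bound using the same marginals does better. We also give an estimator that tolerates measurement noise and quasi-local jump operators.
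\end{abstract}

\section{Introduction}
The entropy of a many-body state is a global quantity, and so is its rate of change under open-system dynamics. Artymowicz \cite{Art24} showed that this rate can nevertheless be bounded from below using only the two-point correlations of a chosen space $\cP$ of operators. That bound leads to the matrix energy-entropy balance (EEB) inequality of \cite{FFS} and to a semidefinite algorithm for Hamiltonian learning. It increases with $\cP$ and is exact when $\cP$ contains all operators. How much it misses when $\cP$ is small is not determined in \cite{Art24}. The later quantitative results on local equilibrium criteria that we know of concern Gibbs states, or metastable states of detailed-balance samplers \cite{AFFS,CAN,BCV,Berg,WYC,Yang}.

This paper answers the question for general local dynamics, and it has three contributions. The first is a converse to the entropy bound (Theorem \ref{thm:main}). On a lattice, a space $\cP$ whose dimension is linear in the number of sites determines $dS/dt$ to any fixed accuracy per site, in the $L^1$ sense in time. The generator may depend on time and need not have a thermal fixed point.

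The second is an estimator with nearly the same guarantee that works with noisy data and with jump operators that have exponential tails (Theorem \ref{thm:algorithm}). The number of copies it uses does not depend on the system size.

The third is optimality. The dependence on the range in Theorem \ref{thm:main} cannot be improved, even for qubits (Proposition \ref{prop:sharp}). For on-site noise, on any graph and for any family of measured regions, we compute the largest rate at which entropy growth can go undetected (Theorem \ref{thm:exact}). It is the value of a linear program built from the entangling capacities of the couplings. The bound of \cite{Art24} attains this value, so in the worst case no other inequality based on the same data can beat it.

One application proposed in \cite{Art24} is to follow the decrease of free energy while a Gibbs state is being prepared. The states met on the way need not be Gibbs states of local Hamiltonians, and a one-sided bound that reads zero cannot tell a stalled evolution from one whose progress is invisible locally. Our results limit the total amount of invisible progress.

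Section \ref{sec:dS} states the two-sided bound, Section \ref{sec:algorithm} the estimator, and Section \ref{sec:optimal} the optimality results. Section \ref{sec:outlook} lists open questions. Appendix \ref{sec:comparison} discusses earlier work and the origin of the techniques. Appendix \ref{sec:proofs} proves the results of Sections \ref{sec:dS} and \ref{sec:optimal}, and Appendix \ref{sec:estimator} analyzes the estimator.

\section{The two-sided bound on dS}\label{sec:dS}
Let $X$ be a set of $n$ sites, each of dimension $d\ge2$. We write $\cA_U$ for the operators supported on $U\subset X$, $\rho_U$ for the marginal of a state $\rho$, and $\pi$ for the maximally mixed state. A state is \textit{faithful} if it is invertible. Logarithms are natural. A \textit{Lindbladian} is a map
\begin{align}
L[\sigma]=-i[h,\sigma]+\sum_k\Big(a_k\sigma a_k^*-\tfrac12(a_k^*a_k\sigma+\sigma a_k^*a_k)\Big),\qquad h=h^*.
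\end{align}
It is \textit{supported in $U$} if $h$ and the jump operators $a_k$ lie in $\cA_U$. Its diamond norm is denoted $\|L\|$. For faithful $\rho$ we put
\begin{align}
\dot S_U(L;\rho):=\frac{d}{dt}\bigg|_{t=0}S\big((e^{tL}[\rho])_U\big)=-\tr\big(L[\rho]\log\rho_U\big),\qquad \dot S:=\dot S_X,
\end{align}
and drop arguments that are clear from context. This quantity is linear in $L$. It vanishes if $L$ is supported outside $U$.

We first recall the bound to be improved. Give a subspace $\cP\subset\cA_X$ containing the identity the inner product $\langle a|b\rangle=\tr(\rho a^*b)$, and define a positive operator $\Delta_\cP$ on $\cP$ by $\langle a|\Delta_\cP|b\rangle=\tr(\rho ba^*)$. If the jump operators of $L$ lie in $\cP$, set
\begin{align}
\sS_\cP(L;\rho):=-\sum_k\langle a_k|\log\Delta_\cP|a_k\rangle .
\end{align}
This is the quantity $-\tr(\boldsymbol\Lambda\log\boldsymbol\Delta)$ of \cite{Art24}.\footnote{There the identity is left out of $\cP$. This makes no difference, because $\Delta_\cP$ fixes it. The Hamiltonian part of $L$ contributes to neither $\sS_\cP$ nor $\dot S$.} Theorem 1 and Proposition 3 of that paper, which follow from operator concavity of the logarithm, state that
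\begin{align}
\sS_\cP(L)\le\sS_{\cP'}(L)\le\sS_{\cA_X}(L)=\dot S(L)\qquad\text{for }\cP\subset\cP'. \label{eqn:known}
\end{align}
Applying the equality to the state $\rho_U$ gives
\begin{align}
\sS_{\cA_U}(L)=\dot S_U(L)\qquad\text{if $L$ is supported in $U$.} \label{eqn:algebra}
\end{align}

Now let $X=\{1,\dots,N\}^D$, and let $B_r(x)\subset X$ be the ball of radius $r$ around $x$ in the maximum norm. Fix an integer $\ell\le N$. We take $\cP_\ell$ to be the span of the algebras $\cA_{W_x}$, where $W_x:=B_{2\ell}(x)$, and abbreviate $\sS_{\cP_\ell}$ to $\sS_\ell$. For fixed $\ell$ the dimension of $\cP_\ell$ is $O(n)$.

The initial state will enter through its correlations between cubes of side $\ell$:
\begin{align}
\tau_\ell(\rho):=\ell^{-D}\sum_{y\in\mathbb Z^D}S(\rho_{U_y})-S(\rho),\qquad U_y:=X\cap\big(y+\{0,\dots,\ell-1\}^D\big).
\end{align}
We consider evolutions $\frac{d}{dt}\rho_t=L_t[\rho_t]$ in which $\rho_0$ is faithful and all terms of $L_t$ are piecewise continuous in $t$. Then $\rho_t$ is faithful for all $t$, since it dominates the image of $\rho_0$ under the invertible no-jump evolution.

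\begin{theorem}\label{thm:main}
Let $L_t=\sum_{x\in X}L_{x,t}$, where $L_{x,t}$ is a Lindbladian supported in $B_R(x)$ with $\|L_{x,t}\|\le J$. For $1\le R\le\ell\le N$, every faithful $\rho_0$ and every $T\ge0$,
\begin{align}
\frac1n\int_0^T\bigg|\frac{d}{dt}S(\rho_t)-\sS_\ell(L_t;\rho_t)\bigg|\,dt\ \le\ \frac{\tau_\ell(\rho_0)}{n}+\frac{C(1+JT)}{\ell}, \label{eqn:main}
\end{align}
where $C$ depends only on $D$, $R$ and $d$. The same holds with $\sS_\ell(L_t)$ replaced by $\sum_x\sS_{\cA_{W_x}}(L_{x,t})$.
\end{theorem}

The absolute value is inside the integral, so the theorem controls the whole curve $t\mapsto dS/dt$. A version for arbitrary geometries, with explicit constants, is Proposition \ref{prop:detailed} in Appendix \ref{sec:proofs}. It also allows Hamiltonian terms of unbounded range. When all jump operators act on single sites, its bound does not depend on their strength.

\begin{corollary}\label{cor:initial}
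In the setting of Theorem \ref{thm:main} the following hold.
\begin{enumerate}[i)]
\item If $\rho_0$ obeys the area law $I(U_y:X\setminus U_y)\le A\ell^{D-1}$ for all $y$, then the left side of (\ref{eqn:main}) is at most $(2^DA+C+CJT)/\ell$.
\item For an arbitrary faithful $\rho_0$ and $JT\ge\ell$, the average of $|\dot S-\sS_\ell|/n$ over $[0,T]$ is at most $(\log d+2C)J/\ell$.
\end{enumerate}
\end{corollary}

Here $I$ is the mutual information. Part i) covers product states, with $A=0$, and Gibbs states of finite-range Hamiltonians at every positive temperature \cite{WVHC}.

For a stationary state the time average disappears. If the dynamics contains some depolarizing noise, the bound is then accurate also for perturbations that have nothing to do with the dynamics. Let $\mathcal N_x$ be the channel that replaces site $x$ by the maximally mixed state.

\begin{corollary}\label{cor:steady}
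Let $L$ be as in Theorem \ref{thm:main} and independent of time. Let $\rho$ be a faithful stationary state of $L+\gamma\sum_x(\mathcal N_x-\id)$, where $\gamma>0$. If $L'$ is any Lindbladian with one jump operator $a_x\in\cA_{\{x\}}$ per site and $\|a_x\|\le1$, then
\begin{align}
\sS_\ell(L';\rho)\ \le\ \dot S(L';\rho)\ \le\ \sS_\ell(L';\rho)+Cd^2\Big(2+\frac J\gamma\Big)\frac n\ell .
\end{align}
\end{corollary}

These statements carry over to the free energy $F(\rho)=\tr(\rho h)-\beta^{-1}S(\rho)$ of any Hamiltonian $h$. The matrix EEB inequality is obtained in \cite{Art24} from the estimate $dF/dt\le\tr(hL[\rho])-\beta^{-1}\sS_\ell(L)$. Its two sides differ by exactly $\beta^{-1}(\dot S-\sS_\ell)$.

\section{Algorithm}\label{sec:algorithm}
There are two obstacles to using Theorem \ref{thm:main} directly. The logarithm is unstable near zero, so noise in the data can make $\sS_\ell$ inaccurate or undefined, as observed numerically in \cite{Art24}. Also, exact Gibbs samplers for noncommuting Hamiltonians, such as that of \cite{CKG}, have jump operators that are only quasi-local and so do not lie in $\cP_\ell$.

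We therefore allow $L_t=\sum_xL_{x,t}$ to have tails. We assume that for each integer $r\ge0$ there is a Lindbladian $L^r_{x,t}$, supported in $B_r(x)$ and piecewise continuous in $t$, such that
\begin{align}
\|L_{x,t}\|\le J,\qquad\|L^r_{x,t}\|\le J,\qquad\|L_{x,t}-L^r_{x,t}\|\le Je^{-\mu r} \label{eqn:tails}
\end{align}
for a fixed $\mu>0$. Let $\eta=\ell^{-D-1}$, and for a state $\omega$ on any region write $\tilde\omega=(1-\eta)\omega+\eta\pi$. Define
\begin{align}
f_x(\omega):=-\tr\big(L_{x,t}^{2\ell}[\tilde\omega]\log\tilde\omega\big)\quad\text{for $\omega$ on $W_x$},\qquad\sR_\ell(L_t;\rho):=\sum_xf_x(\rho_{W_x}).
\end{align}
By (\ref{eqn:algebra}), $f_x$ is the bound $\sS_{\cA_{W_x}}$ for a truncated generator and a regularized state. Given the truncated generators, the algorithm is as follows.
\begin{enumerate}
\item Measure every site of every copy of $\rho$ with a fixed informationally complete measurement.
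\item For each $x$, estimate $\rho_{W_x}$ by linear inversion. Let $\hat\rho_x$ be the state nearest to this estimate in Hilbert--Schmidt norm.
\item Compute $\sum_xf_x(\hat\rho_x)$, and output the median over independent repetitions.
\end{enumerate}

\begin{theorem}\label{thm:algorithm}
There are constants $C$ and $\ell_0$, depending only on $D$, $d$ and $\mu$, such that under (\ref{eqn:tails}) the following hold for $\ell_0\le\ell\le N$.
\begin{enumerate}[i)]
\item Every faithful state satisfies $\dot S(L_t;\rho)\ge\sR_\ell(L_t;\rho)-CJn/\ell$.
\item Along the evolution,
\begin{align}
\frac1n\int_0^T\bigg|\frac{d}{dt}S(\rho_t)-\sR_\ell(L_t;\rho_t)\bigg|\,dt\le\frac{\tau_\ell(\rho_0)}n+C(1+JT)\frac{\log\ell}{\ell}.
\end{align}
\item For any state $\rho$ and time $t$, the algorithm returns $\sR_\ell(L_t;\rho)$ to within $Jn/\ell$ with probability at least $1-\delta$. It uses $e^{C\ell^D}\log(2/\delta)$ copies of $\rho$ and $ne^{C\ell^D}\log(2/\delta)$ arithmetic operations.
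\end{enumerate}
\end{theorem}

No lower bound on the spectrum of $\rho$ or of its marginals enters these estimates.

\section{Optimality results}\label{sec:optimal}
\subsubsection*{Qubits with bounded rates}
\begin{prop}\label{prop:sharp}
There is an absolute constant $c_0>0$ with the following property. Let $d=2$, $R=1$, $N\ge15\ell$ and $JT\ge\ell/c_0$. Then some evolution as in Theorem \ref{thm:main}, with $\rho_0=\pi$, satisfies
\begin{align}
\frac1n\int_0^T(\dot S-\sS_\ell)\,dt\ge\frac{c_0JT}{\ell}.
\end{align}
This remains true if $\sS_\ell$ is replaced by any measurable function of the generator and the marginals $\rho_{W_x\cup W_{x'}}$ that bounds $\dot S$ from below for all faithful states.
\end{prop}

In this example $\dot S-\sS_\ell$ is of order $Jn$ during a fraction of order $1/\ell$ of the time. The time integral in Theorem \ref{thm:main} therefore cannot be removed.

\subsubsection*{The exact worst case on an arbitrary graph}
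Let $X$ now be the vertex set of any finite graph. Each edge $e$ carries a fixed Hamiltonian $h_e$ that couples two finite-dimensional registers, one at each endpoint. Different edges use different registers. A site consists of its registers and an ancilla of arbitrary finite dimension. Call an evolution \textit{admissible} if $\rho_0$ is a faithful product state and the generator is piecewise constant and of the form
\begin{align}
L_t=-i\sum_e\lambda_e(t)[h_e,\,\cdot\,]+\sum_xL_{x,t},\qquad\lambda_e(t)\in\{0,1\},
\end{align}
where $L_{x,t}$ is an arbitrary Lindbladian on the site $x$.

Let $\cF$ be the family of regions whose marginals are measured. We assume that it contains all single sites and is closed under taking subsets. The largest lower bound on $\dot S$ that follows from these marginals is\footnote{If $\sigma$ is feasible for $\rho$, then $\sigma+\rho'-\rho$ is feasible for nearby $\rho'$. So $\sB_\cF$ is upper semicontinuous in $\rho$, and hence measurable.}
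\begin{align}
\sB_\cF(L;\rho):=\inf\big\{\dot S(L;\sigma):\ \sigma\text{ faithful},\ \sigma_U=\rho_U\text{ for all }U\in\cF\big\}.
\end{align}
This is an optimization over global states. Applying (\ref{eqn:known}) to one region at a time gives instead the explicit bound
\begin{align}
\sS_\cF(L_t;\rho):=\sum_x\ \max_{U\in\cF,\,U\ni x}\sS_{\cA_U}(L_{x,t};\rho),\qquad\sS_\cF\le\sB_\cF\le\dot S .
\end{align}

Let $\Ent$ denote the entanglement entropy of a bipartite pure state. The \textit{entangling capacity} \cite{BHLS} of the edge $e$ is
\begin{align}
\Gamma_e:=\sup_{s>0,\ \psi}\frac{\Ent(e^{-ish_e}\psi)-\Ent(\psi)}{s},
\end{align}
where $\psi$ may include a finite ancilla on each side. It is finite by \cite{VMV}. A \textit{fractional partition} of $X$ is a family of weights $c_U\ge0$ with $\sum_{U\ni x}c_U=1$ for every $x$. Let $\partial U$ be the set of edges with exactly one endpoint in $U$, and define
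\begin{align}
\Phi_\cF(\Gamma):=\min_c\ \sum_Uc_U\sum_{e\in\partial U}\Gamma_e, \label{eqn:LP}
\end{align}
where $c$ ranges over the fractional partitions supported on $\cF$.

\begin{theorem}\label{thm:exact}
Every admissible evolution satisfies
\begin{align}
\int_0^T(\dot S-\sB_\cF)\,dt\le\int_0^T(\dot S-\sS_\cF)\,dt\le T\,\Phi_\cF(\Gamma). \label{eqn:exact-upper}
\end{align}
Conversely, with the supremum taken over admissible evolutions,
\begin{align}
\lim_{T\to\infty}\ \frac1T\sup\int_0^T(\dot S-\sB_\cF)\,dt=\Phi_\cF(\Gamma). \label{eqn:exact-lower}
\end{align}
\end{theorem}

As an example, take the torus $\mathbb Z_N^D$ with $N\ge3$ and equal capacities $\Gamma$. Let $\cF$ consist of the subsets of cubes of side $\ell<N$. An axis-parallel line that meets $U\in\cF$ contains at most $\ell$ of its sites and at least two edges of $\partial U$. Hence $|\partial U|\ge2D|U|/\ell$, with equality for cubes. Since $\sum_Uc_U|U|=n$, we get
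\begin{align}
\Phi_\cF=\frac{2D\,\Gamma n}{\ell}.
\end{align}
On an expander, where $|\partial U|\ge\kappa|U|$ whenever $|U|\le n/2$, the same reasoning gives $\Phi_\cF\ge\kappa\Gamma n$ even if all marginals on $n/2$ sites are known. So Theorem \ref{thm:main} does not extend to general graphs of bounded degree with ancillas and unrestricted on-site noise.

\section{Outlook}\label{sec:outlook}
Our results concern the entropy bound of \cite{Art24}. They do not change the known complexity of learning a Hamiltonian from an exact Gibbs state.

The examples of Section \ref{sec:optimal} use time-dependent generators and long times, and those for Theorem \ref{thm:exact} also use large ancillas and strong on-site noise. We do not know whether the rate $1/\ell$ is optimal for stationary states, or for bounded generators at fixed $T$ with a product initial state. We also do not know whether the factor $\log\ell$ in Theorem \ref{thm:algorithm} is necessary. Finally, it would be useful to find much smaller spaces of operators on the same regions that give the same accuracy, since this would lower the cost $e^{O(\ell^D)}$.

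\appendix
\section{Comparison to other work}\label{sec:comparison}
\subsubsection*{Entropy bounds and local equilibrium criteria}
The closest result is (\ref{eqn:known}), from \cite{Art24}, which we use as a black box. An earlier lower bound on $dS/dt$ appears in \cite{DKSW}. Neither paper bounds the error made by a local estimate.

For the learning algorithm based on (\ref{eqn:known}), convergence at a finite level was proved in \cite{AFFS} for Gibbs states of commuting Hamiltonians. Local learning of noncommuting Gibbs states was achieved in \cite{CAN}. The works \cite{BCV,Berg,WYC,Yang} study approximate stationarity under detailed-balance Lindbladians and its consequences for structure and learning. All of these start from a local Hamiltonian for which the state is thermal or metastable. Theorem \ref{thm:main} needs no such Hamiltonian.

For general stationary states, \cite{BCLMP} derives an area law up to a logarithm from rapid mixing and further hypotheses, and \cite{Gop} studies the entropy production needed to sustain a long Markov length. We are not aware of an earlier converse to (\ref{eqn:known}) for general dynamics, or of a counterpart to Theorem \ref{thm:exact}.

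\subsubsection*{Bulk and boundary terms}
Splitting the derivative of a block entropy into bulk and boundary terms goes back to Holley's work on classical spin systems \cite{Holley}. Proving that a pointwise bound on an entropy derivative is tight by comparing integrals is familiar from the area theorem of coding theory \cite{MMRU}. We also use the fractional form of Shearer's inequality \cite{MT}.

To control boundary terms in the quantum case we prove Proposition \ref{prop:region}. For a Hamiltonian generator and $K=0$, its first part is the small incremental entangling theorem \cite{Bravyi,VMV}, with the constant recently obtained by Stottmeister \cite{Stott}. That proof uses the operator layer cake theorem of Cheng and Liu, which is equivalent to Frenkel's formula \cite{Frenkel}. Ours uses the same tool. What we add is the treatment of dissipative generators, an error that depends only on the part of the generator outside the region, and the case of unbounded support. Other entanglement rates of open systems are studied in \cite{Ver}.

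\subsubsection*{Hidden correlations}
Our hard examples create and then destroy irreducible correlations in the sense of \cite{LPW}. For Theorem \ref{thm:exact} we combine the capacity theorem of \cite{BHLS} with a random stabilizer construction similar to random tensor networks \cite{RTN}. Linear programming duality with fractional partitions plays a comparable role in multiterminal secret key agreement \cite{CN}.

\section{Proofs}\label{sec:proofs}
We first state two propositions. By (\ref{eqn:known}) and (\ref{eqn:algebra}), enlarging a region can only increase $\dot S_U(L)$ when $L$ is supported in $U$. The first proposition removes the support condition.

\begin{prop}[Enlarging the region]\label{prop:region}
Let $\rho$ be faithful and $U\subset W\subset X$. Let $L$ and $K$ be Lindbladians with $K$ supported in $U$ and $\|L-K\|\le\epsilon$. The choices $K=0$ and $U=\emptyset$ are allowed.
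\begin{enumerate}[i)]
\item If $L$ is supported in $W$, then
\begin{align}
\dot S_U(L)\le\dot S_W(L)+\epsilon\big(|W\setminus U|\log d+\tfrac12\big).
\end{align}
\item If $\|L\|\le J$, $\|K\|\le J$ and $0<\epsilon\le J$, then, whatever the support of $L$,
\begin{align}
\dot S_U(L)\le\dot S_W(L)+\epsilon\big(|W\setminus U|\log d+\log(9J/\epsilon)\big).
\end{align}
\end{enumerate}
\end{prop}

The second is the general form of Theorem \ref{thm:main}. Let $X$ be any set of $n$ sites and $L_t=\sum_\alpha L_{\alpha,t}$, where the Lindbladian $L_{\alpha,t}$ is supported in a nonempty set $Z_\alpha$. Let $\mathcal D$ be the set of terms that have a jump operator at some time. We say that $U$ \textit{cuts} $Z$ if it meets $Z$ without containing it. For a fractional partition $c$ define
\begin{gather}
\Psi_c(\rho):=\sum_Uc_US(\rho_U),\qquad\tau_c(\rho):=\Psi_c(\rho)-S(\rho),\\
q_\alpha:=\sum_{U\text{ cuts }Z_\alpha}c_U,\qquad q_*:=\max_{\alpha\in\mathcal D}q_\alpha,\qquad w_\alpha:=|Z_\alpha|\log d\ \sup_t\|L_{\alpha,t}\|,
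\end{gather}
with $q_*=0$ if $\mathcal D$ is empty.

\begin{prop}[Two-sided entropy bound]\label{prop:detailed}
For $\alpha\in\mathcal D$, let $\cP_\alpha$ be a subspace that contains $\cA_{U\cup Z_\alpha}$ whenever $c_U>0$ and $U$ meets $Z_\alpha$. Then
\begin{align}
\int_0^T\Big|\dot S(L_t)-\sum_{\alpha\in\mathcal D}\sS_{\cP_\alpha}(L_{\alpha,t})\Big|\,dt\le\tau_c(\rho_0)+T\sum_\alpha q_\alpha w_\alpha+q_*\Big(n\log d+2T\sum_{\alpha\in\mathcal D}w_\alpha\Big).
\end{align}
\end{prop}

We will use several times that
\begin{align}
\tau_c(\rho)\ge0. \label{eqn:shearer}
\end{align}
To see this, order the sites and let $U_{<x}$ be the sites of $U$ that precede $x$. The chain rule and strong subadditivity give $S(\rho_U)=\sum_{x\in U}S(x|U_{<x})\ge\sum_{x\in U}S(x|X_{<x})$. Multiply by $c_U$ and sum over $U$.

\subsubsection*{Proof of Proposition \ref{prop:region}}
For a Hermitian matrix $A$, let $A_+$ be its positive part and $\{A>0\}$ the projection onto the range of $A_+$. We need two elementary facts. If $\xi$ is traceless and Hermitian and $P$ is a projection, then $|\tr(P\xi)|\le\|\xi\|_1/2$. Also, every Lindbladian $L$ satisfies
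\begin{align}
\tr\big(\{A>0\}L[A]\big)\le0. \label{eqn:contract}
\end{align}
Indeed, with $P=\{A>0\}$ and $s\ge0$ we have $\tr(Pe^{sL}[A])\le\tr e^{sL}[A_+]=\tr(PA)$, with equality at $s=0$.

Frenkel's formula \cite{Frenkel}, in the form given in \cite{HT}, expresses the relative entropy of two faithful states as
\begin{align}
S(\omega\|\sigma)=\int_1^\infty\Big(\frac{\tr(\omega-u\sigma)_+}{u}+\frac{\tr(\sigma-u\omega)_+}{u^2}\Big)du .
\end{align}
Substituting $u\mapsto1/u$ in the second term and using $\tr(-A)_+=\tr A_+-\tr A$ gives
\begin{align}
S(\omega\|\sigma)=\int_0^\infty\big(\tr(\omega-u\sigma)_+-(1-u)_+\big)\frac{du}u. \label{eqn:frenkel}
\end{align}

\begin{lemma}\label{lem:derivative}
Let $\omega,\sigma$ be faithful states, let $\xi,\zeta$ be traceless and Hermitian, and let $P_u=\{\omega-u\sigma>0\}$. Then
\begin{align}
\frac{d}{ds}\bigg|_{s=0}S(\omega+s\xi\,\|\,\sigma+s\zeta)=\int_0^\infty\tr\big(P_u(\xi-u\zeta)\big)\frac{du}u .
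\end{align}
\end{lemma}
\begin{proof}
For small $|s|$, the integrand of (\ref{eqn:frenkel}) vanishes outside a fixed compact subset of $(0,\infty)$ and is uniformly Lipschitz in $s$. For all but finitely many $u$ the matrix $\omega-u\sigma$ is invertible. At an invertible $A$ the function $A\mapsto\tr A_+$ is differentiable, with gradient $\{A>0\}$. Dominated convergence gives the claim.
\end{proof}

Let $Y=W\setminus U$. We apply the lemma with
\begin{align}
\omega=\rho_W,\qquad\sigma=\rho_U\otimes\pi_Y,\qquad\xi=(L[\rho])_W,\qquad\zeta=K[\sigma]=K[\rho_U]\otimes\pi_Y .
\end{align}
The partial derivative of the relative entropy in the direction $\xi$ is $\tr\xi(\log\rho_W-\log\sigma)=\dot S_U(L)-\dot S_W(L)$. The partial derivative in the direction $\zeta$ vanishes, because
\begin{align}
S(\omega\|\sigma+s\zeta)-S(\omega\|\sigma)=S\big(\rho_U\,\|\,\rho_U+sK[\rho_U]\big)
\end{align}
is minimal at $s=0$. The state $\sigma$ is the average of the conjugates of $\omega$ by the $d^{2|Y|}$ Weyl unitaries on $Y$, one of which is the identity. So $\omega\preceq d^{2|Y|}\sigma$, and $P_u=0$ for $u\ge d^{2|Y|}$. Therefore
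\begin{align}
\dot S_U(L)-\dot S_W(L)=\int_0^{d^{2|Y|}}\phi(u)\frac{du}u,\qquad\phi(u):=\tr\big(P_u(\xi-u\zeta)\big). \label{eqn:phi}
\end{align}
We have $\xi-u\zeta=K[\omega-u\sigma]+((L-K)[\rho])_W$. By the two facts above,
\begin{align}
\phi(u)\le\epsilon/2 . \label{eqn:large-u}
\end{align}
It remains to improve this for small $u$.

Part $i)$. If $L$ is supported in $W$, then also $\xi-u\zeta=L[\omega-u\sigma]+u(L-K)[\sigma]$, so $\phi(u)\le u\epsilon/2$. Use this in (\ref{eqn:phi}) for $u\le1$, and use (\ref{eqn:large-u}) for $u\ge1$. The two ranges contribute at most $\epsilon/2$ and $\epsilon|Y|\log d$.

Part $ii)$. Let $Q=1-P_u$. Then $\tr(Q\rho)\le u\tr(Q\sigma)\le u$. The second derivative of $\tr(Qe^{sL}[\rho])$ is at most $J^2/2$ for $s\ge0$, so
\begin{align}
0\le\tr(Qe^{sL}[\rho])\le u-s\tr(P_u\xi)+s^2J^2/4 .
\end{align}
Taking $s=2\sqrt u/J$ gives $\tr(P_u\xi)\le J\sqrt u$. Since $|\tr(P_u\zeta)|\le J/2$, we get $\phi(u)\le\frac32J\sqrt u$ for $u\le1$. Use this for $u\le(\epsilon/3J)^2$, where it contributes at most $\epsilon$ to (\ref{eqn:phi}). By (\ref{eqn:large-u}) the remaining range contributes at most $\epsilon(|Y|\log d+\log(3J/\epsilon))$. The claim follows because $3e<9$. \qed

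\subsubsection*{Proof of Proposition \ref{prop:detailed}}
Fix a time and omit it from the notation. Put $E_\alpha=\sS_{\cP_\alpha}(L_\alpha)$ for $\alpha\in\mathcal D$ and $E_\alpha=0$ otherwise. By (\ref{eqn:known}), $E:=\sum_\alpha E_\alpha\le\dot S$.

If $c_U>0$ and $U$ meets $Z_\alpha$, then $\dot S_{U\cup Z_\alpha}(L_\alpha)\le E_\alpha$. For $\alpha\in\mathcal D$ this follows from (\ref{eqn:known}) and (\ref{eqn:algebra}). For the other terms both sides vanish. Hence, for $c_U>0$,
\begin{align}
\dot S_U(L_\alpha)\le\begin{cases}0&\text{if }U\cap Z_\alpha=\emptyset,\\E_\alpha&\text{if }U\supset Z_\alpha,\\E_\alpha+w_\alpha&\text{if $U$ cuts $Z_\alpha$.}\end{cases}
\end{align}
The last case is Proposition \ref{prop:region} i) with $K=0$ and $W=U\cup Z_\alpha$, together with $|W\setminus U|\le|Z_\alpha|-1$ and $\frac12<\log d$.

Let $m_\alpha$ be the total weight of the sets that meet $Z_\alpha$. The sets containing a fixed site of $Z_\alpha$ have total weight one, so $1\le m_\alpha\le1+q_\alpha$. Summing over $U$ and $\alpha$ gives
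\begin{align}
\frac{d}{dt}\Psi_c(\rho_t)\le E+\sum_{\alpha\in\mathcal D}(m_\alpha-1)E_\alpha+\sum_\alpha q_\alpha w_\alpha . \label{eqn:dPsi}
\end{align}
The numbers $E_\alpha$ have no state-independent upper bound, so we compare the middle term with $\dot S$ itself. For $\alpha\in\mathcal D$ we have $\cP_\alpha\supset\cA_{Z_\alpha}$. Proposition \ref{prop:region} i) with $U=\emptyset$ then gives $E_\alpha\ge\dot S_{Z_\alpha}(L_\alpha)\ge-2w_\alpha$. Thus
\begin{align}
\sum_{\alpha\in\mathcal D}(m_\alpha-1)E_\alpha\le q_*\sum_{\alpha\in\mathcal D}(E_\alpha+2w_\alpha)\le q_*\Big(\dot S+2\sum_{\alpha\in\mathcal D}w_\alpha\Big).
\end{align}
Inserting this and $\Psi_c=S+\tau_c$ in (\ref{eqn:dPsi}), we find
\begin{align}
0\le\dot S-E\le-\frac{d}{dt}\tau_c(\rho_t)+\sum_\alpha q_\alpha w_\alpha+q_*\Big(\dot S+2\sum_{\alpha\in\mathcal D}w_\alpha\Big).
\end{align}
Integrate over $[0,T]$, and use $\tau_c(\rho_T)\ge0$ and $S(\rho_T)-S(\rho_0)\le n\log d$. \qed

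\subsubsection*{Proof of Theorem \ref{thm:main} and its corollaries}
Give each $U_y$ the weight $\ell^{-D}$. This is a fractional partition with $\tau_c=\tau_\ell$. In $\mathbb Z^D$, a ball of radius $r$ meets $(\ell+2r)^D$ cubes of side $\ell$ and lies inside $(\ell-2r)_+^D$ of them. So, for $r\le\ell$,
\begin{align}
\ell^{-D}\,\#\{y:U_y\text{ cuts }B_r(x)\}\le(1+2r/\ell)^D-(1-2r/\ell)_+^D\le C_D\,r/\ell . \label{eqn:count}
\end{align}
Moreover, every $U_y$ that meets $B_r(x)$ lies in $W_x$. Apply Proposition \ref{prop:detailed} with $Z_x=B_R(x)$, taking for the subspace of the term $x$ either $\cP_\ell$ or $\cA_{W_x}$. Since $q_x\le C_DR/\ell$ and $w_x\le(2R+1)^DJ\log d$, we obtain Theorem \ref{thm:main}.

For Corollary \ref{cor:initial}, note that any partition $V_1,\dots,V_m$ of $X$ satisfies
\begin{align}
\sum_iS(\rho_{V_i})-S(\rho)=\sum_iI(V_i:V_1\cup\dots\cup V_{i-1})\le\sum_iI(V_i:X\setminus V_i).
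\end{align}
The sets $U_y$ form $\ell^D$ partitions, and at most $2^Dn$ of them are nonempty. So the area law gives $\tau_\ell(\rho_0)\le2^DAn/\ell$, which proves i). Part ii) follows from $\tau_\ell\le n\log d$.

For Corollary \ref{cor:steady}, apply Theorem \ref{thm:main} to the constant trajectory, with $J+2\gamma$ in place of $J$, and let $T\to\infty$. The full generator then satisfies $\dot S-\sS_\ell\le C(J+2\gamma)n/\ell$. For any Lindbladian with jump operators in $\cP_\ell$, this difference is the sum over those operators of
\begin{align}
g(a):=\langle a|\log\Delta_{\cP_\ell}|a\rangle-\langle a|\log\Delta_{\cA_X}|a\rangle .
\end{align}
By (\ref{eqn:known}), $g$ is a positive semidefinite quadratic form on $\cP_\ell$. The generator $\mathcal N_x-\id$ has jump operators $v/d$, where $v$ runs over the Weyl unitaries at $x$. Hence $\sum_x\sum_vg(v)\le Cd^2(2+J/\gamma)n/\ell$. Write $a_x=\sum_vz_vv$. Then $\sum_v|z_v|^2\le\|a_x\|^2\le1$, so $g(a_x)\le\sum_vg(v)$ by the Cauchy--Schwarz inequality. Summing over $x$ finishes the proof. \qed

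\subsubsection*{Proof of Proposition \ref{prop:sharp}}
Place as many disjoint segments of $15\ell$ consecutive sites as possible on each line in the first coordinate direction. Divide each segment into triples $\{i,i+5\ell,i+10\ell\}$. There are at least $n/6$ triples. For $0\le\theta<1$, let $\rho(\theta)$ be the product of the states $(1+\theta\,\sigma^z\otimes\sigma^z\otimes\sigma^z)/8$ on the triples and the maximally mixed state on the other sites. A set $W_x$ has diameter at most $4\ell$, so it contains at most one site of each triple. All marginals of $\rho(\theta)$ on the sets $W_x\cup W_{x'}$ are therefore maximally mixed.

A nearest-neighbour circuit $V$ of depth $O(\ell)$ first brings each triple together by swaps, using odd-even transposition sort, and then applies two CNOT gates to it. This maps $\rho(\theta)$ to a product state in which one marked qubit per triple is in the state $(1+\theta\sigma^z)/2$ and all other qubits are maximally mixed. Start from this product form with $\theta=0$, and repeat the following cycle.
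\begin{enumerate}
\item Reset each marked qubit to $|0\rangle$ at unit rate for unit time. This replaces $\theta$ by $1-(1-\theta)/e\in[\frac12,1)$.
\item Apply $V^{-1}$.
\item Evolve under $\sum_x(\mathcal N_x-\id)$ for unit time. This replaces $\theta$ by $e^{-3}\theta$.
\item Apply $V$.
\end{enumerate}
The entropy of a triple is strictly decreasing in $\theta$. Step 3 takes $\theta$ from at least $\frac12$ to at most $e^{-3}$, so it raises the entropy by at least a constant multiple of $n$. Throughout that step the measured marginals agree with those of $\pi$. Any valid lower bound computed from them, including $\sS_\ell$, is thus at most $\dot S(L;\pi)=0$. In the other steps the integrand is nonnegative.

After time is rescaled so that all terms have norm at most $J$, a cycle lasts $O(\ell/J)$. If $c_0$ is small enough, at least a constant multiple of $JT/\ell$ cycles are completed by time $T$. \qed

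\subsubsection*{Proof of Theorem \ref{thm:exact}}
We begin with (\ref{eqn:exact-upper}). If $e\notin\partial U$, then $\dot S_U(-i[h_e,\cdot])=0$. If $e\in\partial U$, purify $\rho$ and assign the purifying system to the complement of $U$. The definition of $\Gamma_e$ then gives $\dot S_U(-i[h_e,\cdot])\le\Gamma_e$. For an optimal $c$ in (\ref{eqn:LP}), it follows from (\ref{eqn:algebra}) that
\begin{align}
\frac{d}{dt}\Psi_c(\rho_t)\le\sum_x\sum_{U\ni x}c_U\,\dot S_U(L_{x,t})+\Phi_\cF(\Gamma)\le\sS_\cF+\Phi_\cF(\Gamma).
\end{align}
Since $\rho_0$ is a product state, $\Psi_c(\rho_0)=S(\rho_0)$. By (\ref{eqn:shearer}), $\Psi_c(\rho_T)\ge S(\rho_T)$. Integrating gives (\ref{eqn:exact-upper}).

For the converse we use three lemmas. Let $G(T)$ be the supremum of $\int_0^T(\dot S-\sB_\cF)\,dt$ over admissible evolutions. Call a state \textit{preparable in time $t$} if it can be reached from a product state by evolving under the switchable couplings for time $t$, with finitely many instantaneous on-site channels in between.

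\begin{lemma}\label{lem:hidden}
Let $\rho^\circ$ be preparable in time $T-1$, and let $\sigma^\circ$ be a faithful state with the same marginals on $\cF$. Then $G(T)\ge S(\sigma^\circ)-S(\rho^\circ)$.
\end{lemma}
\begin{proof}
Dilate the on-site channels to unitaries on extra ancillas, and depolarize these ancillas at the end. This tensors $\rho^\circ$ with a maximally mixed state. Do the same to $\sigma^\circ$, which leaves the entropy difference unchanged. The Hilbert space is now fixed.

On-site unitaries can be generated in an arbitrarily short time while the couplings are off. Complete depolarization can be approximated arbitrarily well in such a time, and the initial state is a limit of faithful product states. So admissible evolutions reach, at time $T-\frac12$, states $\rho'$ arbitrarily close to $\rho^\circ$. When $\rho'$ is close enough, $\sigma':=\sigma^\circ+\rho'-\rho^\circ$ is a faithful state with the same marginals on $\cF$ as $\rho'$.

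On $[T-\frac12,T]$ use the generator $\gamma\sum_x(\mathcal N_x-\id)$. Let $\rho_t$ and $\sigma_t$ be the trajectories that start from $\rho'$ and $\sigma'$. The evolution is a product of on-site channels, so their marginals on $\cF$ stay equal. Hence $\sB_\cF(L_t;\rho_t)\le\frac{d}{dt}S(\sigma_t)$. The integrand is nonnegative at earlier times, so
\begin{align}
G(T)\ge S(\rho_T)-S(\rho')-S(\sigma_T)+S(\sigma').
\end{align}
As $\gamma\to\infty$, both $\rho_T$ and $\sigma_T$ tend to $\pi$. Finally let $\rho'\to\rho^\circ$.
\end{proof}

For integers $b_e\ge0$, let $\Omega_b$ be the pure state with $b_e$ EPR pairs on each edge $e$.

\begin{lemma}\label{lem:epr}
Fix $0<\epsilon<\frac12$ and let $b_e=\lceil(1-2\epsilon)\Gamma_eT/\log2\rceil$. For large $T$, a state of the form $(1-\delta)\Omega_b+\delta\chi$, tensored with the maximally mixed state on the remaining registers, is preparable in time $T-1$. Here $\chi$ is a state and $\delta\to0$ as $T\to\infty$.
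\end{lemma}
\begin{proof}
The edges use separate registers and can be run in parallel, so it is enough to treat one edge with $\Gamma_e>0$. We use the following result of \cite[Sections 2.3--2.6]{BHLS}. For a bipartite unitary $V$, the largest entanglement of formation that can be created from a product state by $m$ uses of $V$ and local operations, without classical communication, is
\begin{align}
m\Big(\sup_\psi\big[\Ent(V\psi)-\Ent(\psi)\big]-o(1)\Big).
\end{align}
Apply this to $V=e^{-ish_e}$, with $s$ nearly optimal in the definition of $\Gamma_e$, and dilate the local operations to unitaries. Discarding ancillas cannot increase the entanglement of formation. We therefore obtain a time $t_e$ and a pure state $\psi_e$, preparable in time $t_e$, with $\Ent(\psi_e)\ge(1-\epsilon)\Gamma_et_e$.

Prepare $k=\lfloor(T-1)/t_e\rfloor$ copies of $\psi_e$ and concentrate them as in \cite{BBPS}. Each side measures the type of its string in the Schmidt basis. The outcomes agree, and they leave a maximally entangled state on the type class. With probability tending to one, this class has at least $e^{k\Ent(\psi_e)-o(k)}$ elements, which is exponentially more than $2^{b_e}$. Both sides divide the class in the same way into blocks of size $2^{b_e}$ and a smaller remainder, and measure which part they hold. With probability tending to one the result is a full block, and then they share exactly $b_e$ EPR pairs.

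Each side moves its half of these pairs to $b_e$ output qubits, or outputs a fixed state on failure. It then depolarizes all other registers. No communication is needed, and the output is a mixture of the stated form.
\end{proof}

\begin{lemma}\label{lem:dephase}
There is a product of on-site channels that maps $\Omega_b$ to a state $\rho^*$ on the same qubits such that all marginals of $\rho^*$ on $\cF$ are maximally mixed and
\begin{align}
S(\pi)-S(\rho^*)\ge\big(\Phi_\cF(b)-n(n+1)\big)\log2 .
\end{align}
\end{lemma}
\begin{proof}
Site $x$ holds $b_x=\sum_{e\ni x}b_e$ qubits. We write $b(U)=\sum_{x\in U}b_x$ and $b(\partial U)=\sum_{e\in\partial U}b_e$, and use the same notation for other functions of the sites. By linear programming duality for (\ref{eqn:LP}), there are real numbers $y_x$ with
\begin{align}
y(U)\le b(\partial U)\quad\text{for all }U\in\cF,\qquad y(X)=\Phi_\cF(b).
\end{align}
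In particular $y_x\le b_x$, so $k_x:=\lceil b_x-y_x\rceil+n$ is a positive integer. At each site $x$, draw $k_x$ independent uniformly random Pauli strings on its qubits. Our channel is the composition of the maps $\sigma\mapsto(\sigma+p\sigma p)/2$ over all drawn strings $p$.

We have $\Omega_b=2^{-b(X)}\sum_gg$, where $g$ runs over the stabilizer group. The channel keeps $g$ if it commutes with every drawn string, and annihilates it otherwise. If $g$ acts nontrivially on exactly the sites of $U$, it survives with probability $2^{-k(U)}$. Such a $g$ is trivial on every edge that is not contained in $U$, so there are at most $\prod_{e\subset U}4^{b_e}=2^{b(U)-b(\partial U)}$ of them. The expected number of surviving $g\ne1$ with support in $\cF$ is thus at most
\begin{align}
\sum_{\emptyset\ne U\in\cF}2^{b(U)-b(\partial U)-k(U)}\le\sum_{\emptyset\ne U\in\cF}2^{y(U)-b(\partial U)-n|U|}\le(2^n-1)2^{-n}<1 .
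\end{align}
Fix a draw for which none survives. As $\cF$ is closed under subsets, all marginals of the output $\rho^*$ on $\cF$ are maximally mixed. Also, $\rho^*$ is a mixture of $2^{k(X)}$ pure states. Hence $S(\rho^*)\le k(X)\log2\le(b(X)-\Phi_\cF(b)+n(n+1))\log2$.
\end{proof}

Apply the channel of Lemma \ref{lem:dephase} to the state of Lemma \ref{lem:epr}. Apart from a common maximally mixed factor, the result and a comparison state are
\begin{align}
\rho^\circ=(1-\delta)\rho^*+\delta\chi',\qquad\sigma^\circ:=(1-\delta)\pi+\delta\chi',
\end{align}
for some state $\chi'$. They have the same marginals on $\cF$, and $\sigma^\circ$ is faithful. The entropy of a mixture of two states exceeds the average of their entropies by an amount between $0$ and $\log2$. Moreover, $\Phi_\cF$ is monotone and homogeneous in the edge weights, so $\Phi_\cF(b)\log2\ge(1-2\epsilon)T\Phi_\cF(\Gamma)$. Lemma \ref{lem:hidden} now gives
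\begin{align}
G(T)\ge(1-\delta)\big((1-2\epsilon)T\,\Phi_\cF(\Gamma)-n(n+1)\log2\big)-\log2 .
\end{align}
Divide by $T$, let $T\to\infty$, and then let $\epsilon\to0$. Together with (\ref{eqn:exact-upper}), this proves (\ref{eqn:exact-lower}). \qed

\section{Analysis of the estimator}\label{sec:estimator}
Here we prove Theorem \ref{thm:algorithm}. Constants depend only on $D$, $d$ and $\mu$, and the unnumbered constant $C$ may change from line to line. We omit the time from the notation where possible. Set $\epsilon_j=Je^{-\mu j}$ for $j\ge0$. For the index $j=-1$, set $\epsilon_j=J$, $B_j(x)=\emptyset$ and $L_x^{j}=0$.

\begin{lemma}\label{lem:chain}
If $-1\le r\le s$ and $B_r(x)\subset U\subset B_s(x)$, then every faithful state satisfies
\begin{align}
\dot S_U(L_x)\le\dot S_{B_s(x)}(L_x)+CJe^{-\mu r/2}.
\end{align}
\end{lemma}
\begin{proof}
For $r\le j<s$, apply Proposition \ref{prop:region} ii) to the pair $U\cup B_j(x)\subset U\cup B_{j+1}(x)$ with $K=L_x^j$. The errors add up to at most $\sum_{j\ge r}\epsilon_j\big((2j+3)^D\log d+\log9+\mu|j|\big)\le CJe^{-\mu r/2}$.
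\end{proof}

If $U$ is one of the sets $W_x$ or $U_y$, then $\tilde\rho_U\succeq\eta d^{-|U|}$. Hence
\begin{align}
\|\log\tilde\rho_U\|\le M:=(4\ell+1)^D\log d+\log(1/\eta)\le C\ell^D. \label{eqn:M}
\end{align}
Put $E_x=\dot S_{W_x}(L_x;\tilde\rho)$ and $E=\sum_xE_x$. By (\ref{eqn:tails}) and (\ref{eqn:M}), $|E-\sR_\ell|\le n\epsilon_{2\ell}M\le CJn/\ell$. So it suffices to prove parts i) and ii) with $E$ in place of $\sR_\ell$. Below, $\dot S$ without arguments means $\dot S(L;\rho)$.

Part $i)$.

Since $X=B_s(x)$ for large $s$, Lemma \ref{lem:chain} with $U=W_x$ gives $E\le\dot S(L;\tilde\rho)+CJne^{-\mu\ell}$. With $U=\emptyset$ it gives
\begin{align}
\dot S\ge-C_1Jn,\qquad E_x\ge-C_1J. \label{eqn:floor}
\end{align}
In an eigenbasis of $\rho$, with eigenvalues $p_i$,
\begin{align}
\dot S(L;\rho)=\sum_{k,i,j}|\langle i|a_k|j\rangle|^2\,p_j\log(p_j/p_i).
\end{align}
The state $\tilde\rho$ has the same eigenbasis. The function $p\log(p/p')$ is jointly convex and vanishes for $p=p'$, so $\dot S(L;\tilde\rho)\le(1-\eta)\dot S$. By (\ref{eqn:floor}) this is at most $\dot S+\eta C_1Jn$. We conclude that
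\begin{align}
E\le\dot S+CJn/\ell. \label{eqn:onesided}
\end{align}

Part $ii)$.

Let $\theta=(\log\ell)/\ell$ and $r=\lceil2(D+1)\mu^{-1}\log\ell\rceil$, so that $e^{-\mu r/2}\le\ell^{-D-1}$. Choose $\ell_0\ge3$ such that $r\le\ell$ for all $\ell\ge\ell_0$. As before, each $U_y$ has weight $\ell^{-D}$, and we write $\Psi$ for the corresponding $\Psi_c$. Empty sets $U_y$ contribute nothing.

If $U_y$ is at distance $j\ge0$ from $x$, then $L_x^{j-1}$ is supported outside $U_y$. So every state $\omega$ satisfies
\begin{align}
\big|\tr(L_x[\omega]\log\tilde\rho_{U_y})\big|\le\epsilon_{j-1}M. \label{eqn:far}
\end{align}
The sets at distance $j$ have total weight at most $(1+2j)^D$. For fixed $x$, we bound $\dot S_{U_y}(L_x;\tilde\rho)$ in three cases.
\begin{enumerate}
\item The sets disjoint from $B_r(x)$ contribute at most $CJMe^{-\mu r/2}\le CJ/\ell$ to the weighted sum, by (\ref{eqn:far}).
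\item A set that contains $B_r(x)$ lies in $W_x$. Lemma \ref{lem:chain} gives the bound $E_x+CJ/\ell$.
\item A set that cuts $B_r(x)$ also lies in $W_x$. Lemma \ref{lem:chain}, with inner radius $-1$, gives the bound $E_x+CJ$. By (\ref{eqn:count}), these sets have total weight at most $C_2\theta$.
\end{enumerate}
The total weight $m_x$ of the last two cases lies in $[1,1+C_2\theta]$. By (\ref{eqn:floor}), $(m_x-1)E_x\le C_2\theta(E_x+C_1J)$. Summing over $x$ and using (\ref{eqn:onesided}), we obtain
\begin{align}
\ell^{-D}\sum_y\dot S_{U_y}(L;\tilde\rho)\le\sum_xm_xE_x+C\theta Jn\le E+C_2\theta\,\dot S+C\theta Jn .
\end{align}
The regularized state obeys $\frac{d}{dt}\tilde\rho_t=L[\tilde\rho_t]-\eta L[\pi]$. By (\ref{eqn:far}) with $\omega=\pi$, the last term changes $\frac{d}{dt}\Psi(\tilde\rho_t)$ by at most $C\eta MJn\le CJn/\ell$. Integrating, and using $\int_0^T\dot S\,dt\le n\log d$, gives
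\begin{align}
\Psi(\tilde\rho_T)-\Psi(\tilde\rho_0)\le\int_0^TE\,dt+C\theta n(1+JT). \label{eqn:integrated}
\end{align}
Mixing with $\pi$ does not decrease entropy, so $\Psi(\tilde\rho_T)\ge\Psi(\rho_T)\ge S(\rho_T)$. In the other direction, $S(\tilde\omega_U)\le S(\omega_U)+\eta|U|\log d+h_2(\eta)$, where $h_2$ is the binary entropy. Since $\ell^{-D}\sum_y|U_y|=n$ and $\eta\le\ell^{-2}$, this gives $\Psi(\tilde\rho_0)\le S(\rho_0)+\tau_\ell(\rho_0)+Cn/\ell$. So (\ref{eqn:integrated}) implies
\begin{align}
\int_0^T(\dot S-E)\,dt\le\tau_\ell(\rho_0)+C\theta n(1+JT).
\end{align}
By (\ref{eqn:onesided}), $|\dot S-E|\le\dot S-E+CJn/\ell$. This proves part ii).

Part $iii)$.

For matrices $A,B\succeq\lambda>0$, the resolvent representation of the logarithm gives $\|\log A-\log B\|\le\|A-B\|/\lambda$. Hence any two states on $W_x$ satisfy
\begin{align}
|f_x(\omega)-f_x(\omega')|\le J\big(M+d^{|W_x|}/\eta\big)\|\omega-\omega'\|_1\le Je^{C\ell^D}\|\omega-\omega'\|_2 .
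\end{align}
Linear inversion on one copy returns a tensor product of $|W_x|$ matrices from a fixed finite list. Its mean is $\rho_{W_x}$, and its Hilbert--Schmidt norm is at most $e^{C\ell^D}$. The average over $m$ copies therefore has expected error at most $e^{C\ell^D}/\sqrt m$ in that norm. Projecting onto the convex set of states does not increase the error.

By linearity of expectation, $m=e^{C\ell^D}$ copies make the expected value of $|\sum_xf_x(\hat\rho_x)-\sR_\ell|$ at most $Jn/(4\ell)$. The same copies serve all sites. By Markov's inequality, one repetition is accurate to $Jn/\ell$ with probability at least $3/4$. The median of $O(\log(2/\delta))$ repetitions is then accurate with probability at least $1-\delta$. Each repetition takes $e^{C\ell^D}$ arithmetic operations per site. \qed

\end{document}
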